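# The value of uncorrelated predictors in high-dimensional latent variable regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome and $p$ predictors are driven by $m$ latent variables, principal components regression can predict as well as an oracle that observes those variables. Its excess error is then about $m\sigma^2/n$. Goeman and van Houwelingen suggested that the oracle can be beaten, and recommended screening out the many predictors that are uncorrelated with the outcome. This paper determines what the presence of such predictors is worth.

We take a normal model with a fixed, known number of strong latent variables and an unknown error covariance of bounded norm, and let $n\to\infty$ and $p/n\to\infty$. An unknown subset of the predictors, forming a fraction at least $\pi$, is uncorrelated with the outcome. Suppose that a sufficiently small fraction of the loadings lies near any one subspace of codimension two. Then the minimax excess error is asymptotically
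$$\frac{\sigma^2}{n}\left\{1+(m-1)R^2+(1-R^2)\,\kappa_{m-1}(\lfloor 1/\pi\rfloor)\right\}.$$
Here $R^2$ is the explained fraction of the outcome variance, and $\kappa_d(L)\le 2\log L$ is the largest Bayes risk of an $L$-point prior for a $d$-dimensional normal mean.

Screening forfeits this gain. If $\log p=o(n)$, every rule that keeps only the most correlated predictors, in a fixed fraction below $1-\pi$, has asymptotic worst-case error at least $m\sigma^2/n$.

## 1 Introduction

High-dimensional predictors often reflect a small number of underlying processes. Goeman and van Houwelingen (2006) express this in a joint model, in which the outcome $y$ and the $p$-vector $x$ depend linearly on $m$ latent variables. They show that, as $p\to\infty$, a weighted and bias-corrected principal components regression with $m$ components reproduces least squares on the latent variables. With $n$ samples and error variance $\sigma^2$, this oracle prediction has variance about $m\sigma^2/n$.

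They also point to a way of improving on the oracle. Using $q<m$ components lowers the variance to about $q\sigma^2/n$, and well-chosen weights might keep the bias small. The structural assumption behind their choice of weights is that many predictors have zero covariance with $y$. We call such predictors *null*. An informal argument then leads them to the supervised principal components of Bair et al. (2006), which discards the predictors that are least correlated with $y$.

This raises the question of how far below $m\sigma^2/n$ any method can go when many predictors are null. We answer it for normal data with $m$ fixed and known, $n\to\infty$ and $p/n\to\infty$, under a general position condition on the loadings. The answer has three parts.

1. If the null predictors are a majority, the factor $m$ falls to exactly $1+(m-1)R^2$. Being told which predictors are null would not lower it further.
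2. If they are a fraction $\pi\le 1/2$, there is an additional term, which we identify exactly. It is at most $2\log(1/\pi)$, whatever the value of $m$.
3. In the worst case, rotation invariant methods stay at $m$ or above. So do methods that screen down to a fraction below $1-\pi$, provided $\log p=o(n)$.

Section 2 reviews earlier work and Section 3 gives the model. The lower bounds are in Section 4, and a rule that attains the first of them is built in Sections 5 and 6. All proofs are in Section 8.

## 2 Oracles and null predictors

Most theory for latent variable regression treats the oracle as the target. Dicker and Foster (2013) analyse bias-corrected principal components regression at fixed $n$, and Zhao (2026) studies such corrections for growing $n$. The risk bounds of Bing et al. (2021) and Bunea et al. (2022) contain a variance term of order $m\sigma^2/n$, also when the loadings are sparse. Bing and Wegkamp (2023) give minimax rates for the related classification problem. Work on supervised screening, such as Hounyo and Li (2026), uses the outcome to recover latent variables that are too weak for ordinary principal components. Our concern is the variance that remains after the latent variables have been recovered.

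It is an old observation that a variable uncorrelated with $y$ can help to predict it (Horst, 1941). Estimation under known zero covariances is the subject of covariance graph models (Chaudhuri et al., 2007), and the constant $1+(m-1)R^2$ is an information bound in a model of that kind. In genomics, null genes are used to adjust for confounding (Wang et al., 2017), and Payne and Gagnon-Bartsch (2020) use similar adjustments in classification. Identification by a majority of unknown valid variables occurs with instrumental variables (Guo et al., 2018). The need for a list of candidates when they are a minority is familiar from list-decodable regression (Karmalkar et al., 2019).

Two existing tools enter our construction. One is the Fourier estimate of a null proportion of Jin (2008); see Kotekal and Gao (2024) for optimal Fourier estimation of a null location. The other is the use of replicate measurements to deconvolve normal errors of unknown variance (McIntyre and Stefanski, 2011). To our knowledge the minimax prediction risk with unknown null predictors, and the failure of screening to attain it, have not been obtained before.

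## 3 A joint model with null predictors

Let
$$y=\beta'f+\epsilon,\qquad x=A'f+e, \tag{1}$$
where $f\sim N(0,I_m)$, $\epsilon\sim N(0,\sigma^2)$ and $e\sim N(0,\Psi)$ are independent. The $m\times p$ matrix $A$ has columns $\alpha_1,\dots,\alpha_p$, so that $\mathrm{Cov}(x_j,y)=\alpha_j'\beta$. Write $\sigma_y^2=\|\beta\|^2+\sigma^2$ and $R=\|\beta\|/\sigma_y$. The training data are $n$ independent copies of $(x,y)$, with $n\times p$ predictor matrix $X=FA+E$.

Fix $m\ge2$, $K>0$, $H>1$, fractions $\pi,\eta\in(0,1)$, and a compact rectangle $J\subset(0,\infty)^2$ with nonempty interior. Prediction rules may depend on these constants and may be randomized. Let $\mathcal P$ be the class of models (1) that satisfy the following assumptions.

1. The eigenvalues of $\Psi$ are at most $K$.
2. The eigenvalues of $G=AA'/p$ lie in $[1/H,H]$, and $(\|\beta\|,\sigma)\in J$.
3. At least $\pi p$ entries of $A'\beta$ are zero.
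4. For every two-dimensional subspace of $\mathbb R^m$, at most $\eta p$ of the $\alpha_j$ have a projection on it of length at most $r_p=(\log p)^{-1/4}$.

The first three are versions of assumptions in Goeman and van Houwelingen (2006). Assumption 4 is the general position condition. It holds for large $p$ if the empirical distribution of the loadings converges to a law that gives every subspace of codimension two a mass below $\eta$. For instance, any $\eta>0$ will do if the null loadings have a density on the hyperplane $\beta^\perp$ and the others have a density on $\mathbb R^m$. Theorem 2(c) shows that some such condition is needed.

We measure a rule by its *effective number of components*
$$q(\hat y)=\frac n{\sigma^2}\,\mathrm E(\hat y-\beta'f_{\rm new})^2 .$$
This includes both variance and squared bias. For the oracle it equals $nm/(n-m-1)$, which tends to $m$.

Two sequences of constants appear in the results. The first is
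$$\eta_1=0,\qquad \eta_\ell=\eta_\ell(\pi)=\frac{k(2\pi\ell-k-1)}{\ell(\ell-1)}\quad\text{with }k=\lfloor\pi\ell\rfloor,\quad \ell\ge2 .$$
It is the smallest pairwise overlap that $\ell$ sets of measure $\pi$ can all achieve (Lemma 1). It is nondecreasing in $\ell$, vanishes exactly for $\ell\le1/\pi$, and tends to $\pi^2$. In particular $\eta_2=\max(2\pi-1,0)$.

For the second, let $\mu$ be a random $d$-vector and let $\xi\sim N(0,I_d)$ be independent of it. Put $\mathrm{mmse}(\mu)=\mathrm E\|\mu-\mathrm E[\mu\mid\mu+\xi]\|^2$ and
$$\kappa_d(L)=\sup\{\mathrm{mmse}(\mu):\ \mu\text{ takes at most }L\text{ values}\}.$$
Then $\kappa_d(1)=0<\kappa_d(2)$, and $\kappa_d(L)\le d(1-L^{-2/d})\le2\log L$ by Lemma 2. Finally, define
$$q_L=1+(m-1)R^2+(1-R^2)\,\kappa_{m-1}(L). \tag{2}$$

## 4 Lower bounds

Formula (2) has a simple interpretation. Even for infinite $p$, the predictors reveal the latent variables only up to a linear transformation, say as $z$. The null predictors single out $m-1$ combinations of $z$ that are uncorrelated with $y$. These still have nonzero regression coefficients, because they are correlated with the remaining coordinate of $z$ by an unknown amount.

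For each of these $m-1$ coefficients, a share $1-R^2$ of the least squares variance comes from estimating the covariance with $y$. That share can be saved, while the share $R^2$ cannot. If $L$ different hyperplanes each hold enough loadings to be the null one, the data must also choose among them, which gives the last term of (2).

**Theorem 1** *Let $L\le\max(m,1/\pi)$ and $\eta>\eta_L$. If $n\to\infty$ and $p\to\infty$, every sequence of rules satisfies*
$$\liminf\ \sup_{\mathcal P}\ q(\hat y)/q_L\ \ge\ 1 .$$
*For $L=1$ this remains true if the rule is told which predictors are null.*

The case $L=1$ applies for all $\pi$ and $\eta$. No data-driven weighting can therefore have the variance of $q$ components and negligible bias throughout $\mathcal P$, unless $q\ge1+(m-1)R^2$. For the usual methods more can be said.

**Theorem 2** *Let $n\to\infty$ and $p\to\infty$. Then $\liminf\sup_{\mathcal P}q(\hat y)\ge m$ in each of the following cases.*

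*(a) $\log p=o(n)$, and for some fixed $\pi'\in(\pi,1)$ the rule uses only the outcomes and the $\lfloor(1-\pi')p\rfloor$ predictors with the largest absolute sample correlation with $y$.*

*(b) The rule is unchanged when all predictor vectors, including $x_{\rm new}$, are multiplied by the same orthogonal matrix.*

*(c) $\eta>\pi$, and the rule is arbitrary.*

Case (a) allows any processing of the retained predictors. It covers supervised principal components within that range of screening, with any weights, bias correction and number of components. Case (b) covers principal components regression, ridge regression and partial least squares on unstandardized predictors. Both theorems already hold when $\Psi=KI$ is known.

## 5 Estimation

To use the null predictors we must locate their hyperplane with error $o(n^{-1/2})$. A single loading can only be estimated with error $n^{-1/2}$, and non-null loadings may lie that close to the hyperplane. We therefore do not classify predictors. Instead we estimate how many loadings lie on each hyperplane. This step does not use the outcomes.

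Let $S=XX'/(np)$. Let $\hat U$ hold its $m$ leading eigenvectors, and let $\hat\tau$ be the mean of its other eigenvalues. Following Goeman and van Houwelingen (2006), put
$$\hat A=n^{-1/2}\hat U'X,\qquad W=(\hat A\hat A'-p\hat\tau I)^{-1}\hat A .$$
The score vector of a new observation is $z=Wx$. Given $W$, its covariance with $y$ is $WA'\beta$.

Draw $\hat u$ uniformly from the unit vectors of $\mathbb R^n$ orthogonal to $\hat U$. With $T^2=(\log p)/(20K)$, define
$$h(a,a^*)=\int_{-1}^1(1-|s|)\cos(sTa)\cosh\{sT\min(|a^*|,2KT)\}\,ds .$$
For unit vectors $b\in\mathbb R^m$, let
$$\hat Q(b)=\frac1p\sum_{j=1}^p h(b'\hat U'X_j,\ \hat u'X_j),$$
where $X_j$ is the $j$-th column of $X$. The second argument of $h$ is almost pure noise. It lets the hyperbolic cosine undo the damping of the cosine by the error in predictor $j$, without any estimate of $\Psi$.

Suppose $\eta<\eta_{L+1}$, and choose $\nu\in(0,\pi/3)$ with $\eta<\eta_{L+1}(\pi-3\nu)$. Let $\mathcal B=\{b:\hat Q(b)\ge\pi-\nu\}$. Measure the distance between two directions by the sine of their angle. Take any $b_1\in\mathcal B$, and choose $b_2,\dots,b_L\in\mathcal B$ in turn, each as far as possible from the set already chosen. Here and below, arbitrary values are used if a step is undefined. Let $\omega$ be the distance from $WA'\beta$ to the nearest $b_l$.

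**Theorem 3** *Let $\eta<\eta_{L+1}$ and fix $\Gamma>1$. As $p\to\infty$,*
$$\mathrm E[\omega^2\mid F]=O\left(\frac1{n\sqrt{\log p}}+\frac1p\right),$$
*uniformly over $\mathcal P$, over $m<n\le p$, and over $F$ for which $F'F/n$ has its eigenvalues in $[1/\Gamma,\Gamma]$.*

As $p\to\infty$, therefore, $m+1$ samples without outcomes determine the direction of $\mathrm{Cov}(z,y)$ up to $L$ possibilities. For growing $n$, the logarithmic factor allows us to spend a vanishing part of the sample on this step.

## 6 Prediction

Fix $\lambda>0$. Split the sample into blocks of sizes $n_1$, $n_1$ and $n-2n_1$, where $n_1=\lceil n(\log n)^{-1/4}\rceil$.

*First block.* Compute $W$ and $b_1,\dots,b_L$. Replace every other predictor vector by its scores $z=Wx$.

*Second block.* Let $\check\sigma_y^2$ be the mean of $y^2$. Transform $z$ linearly so that, in this block, $zz'$ has mean $I$ and $zy$ has mean $(\check\sigma_y\check R,0,\dots,0)'$ with $\check R>0$. Write $z=(z_1,z_2')'$ with $z_1$ scalar. Apply the same transformation to the $b_l$, and rescale them to the form $(1,\theta_l')'$.

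Put $\mu_l=\check R\sqrt n\,\theta_l$. Among the priors $w$ on these $L$ points, take the one that maximizes
$$\mathrm{mmse}(w)+\frac\lambda L\sum_l\log w_l . \tag{3}$$
Let $\delta(Z)$ be the posterior mean of $\mu$ under this prior, for an observation $Z\sim N(\mu,I_{m-1})$.

*Third block.* Let $\hat\gamma$ be the least squares coefficients of $y$ on $z$. Let $\hat\theta$ be the mean of $z_2y$ divided by the mean of $z_1y$, and put $Z=\check R\sqrt n\,\hat\theta$. Predict with
$$\hat y=\hat\gamma'z_{\rm new}+\frac{(1-\check R^2)\check\sigma_y}{\sqrt n}\,\{\delta(Z)-Z\}'z_{2,\rm new}, \tag{4}$$
truncated to $[-n,n]$.

The first term of (4) is principal components regression. The second removes the part of its estimation error that the null predictors reveal. For $L=1$ we simply have $\delta(Z)=\mu_1$.

**Theorem 4** *Let $\eta<\eta_{L+1}$, $n\to\infty$ and $p/n\to\infty$. The rule (4) satisfies*
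$$\limsup\ \sup_{\mathcal P}\ \{q(\hat y)-q_L\}\le\lambda .$$
*Consequently, if $\eta_L<\eta<\eta_{L+1}$ and $L\le\max(m,1/\pi)$, then*
$$\inf_{\hat y}\ \sup_{\mathcal P}\ \frac{n\,\mathrm E(\hat y-\beta'f_{\rm new})^2}{\sigma^2\{1+(m-1)R^2+(1-R^2)\kappa_{m-1}(L)\}}\ \longrightarrow\ 1 .$$

The rectangle $J$ may be arbitrarily small, so this fixes the constant at every value of $R^2$.

For every $\pi$ and all sufficiently small $\eta$, the theorem applies with $L=\lfloor1/\pi\rfloor$. The minimax risk is then a step function of the null fraction. Ignorance of the null set costs nothing when $\eta<2\pi-1$. This boundary is sharp, because for $\eta>2\pi-1$ Theorem 1 applies with $L=2$.

As an example, take $m=20$, $R^2=0.2$ and $\eta$ small. The oracle has 20 effective components, and the rules of Theorem 2(a,b) have at least as many in the worst case. The optimum is $4.8$ if most predictors are null. It is below $8.1$ even if only a tenth are null.

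## 7 Discussion

Our results confirm that null predictors make it possible to beat the oracle, and that the gain is large when $R^2$ is small. They do not support discarding those predictors. Screening can work well for favourable loadings, such as those in the model of Bair et al. (2006). A guarantee based on zero covariances, however, has to use the predictors for which the covariance is zero.

The results are asymptotic, and one error term in Theorem 4 decreases only logarithmically. We do not claim that rule (4), with its sample splitting, is efficient in small samples. We have assumed normality and known constants $m$, $K$, $\pi$ and $\eta$. The exact risk remains open when $L>\max(m,1/\pi)$, at the boundary values $\eta=\eta_\ell$, and for $\pi^2\le\eta\le\pi$.

## 8 Proofs of the theorems

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\iota=(1,0,\dots,0)'\in\mathbb R^m$. Constants $C$ depend only on the quantities fixed above. We begin with two lemmas, the first of which is the counting argument of Johnson (1962).

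**Lemma 1** *Among $\ell\ge2$ events of probability at least $\pi$, some two have an intersection of probability at least $\eta_\ell(\pi)$. There exist $\ell$ events of probability $\pi$ whose pairwise intersections all have probability $\eta_\ell(\pi)$. The function $\eta_\ell(\cdot)$ is continuous.*

**Proof:** Let $N$ count the events that occur, and let $k=\lfloor\pi\ell\rfloor$. Since $(N-k)(N-k-1)\ge0$, we have $\mathrm E\,N(N-1)\ge2k\pi\ell-k(k+1)$. For equality, take $N\in\{k,k+1\}$ with mean $\pi\ell$, and let a uniformly chosen set of $N$ events occur. Finally, $\ell(\ell-1)\eta_\ell$ is the linear interpolation of $t(t-1)$ between integers, evaluated at $t=\pi\ell$. □

**Lemma 2** *(a) $\kappa_d(L)\le d(1-L^{-2/d})$, and $\kappa_d(L)\to d$ as $L\to\infty$.*

*(b) For any $\mu_1,\dots,\mu_L\in\mathbb R^d$, the rule $\delta$ defined through (3) satisfies, for all $l$ and $Z$,*
$$\mathrm E\|\delta(\mu_l+\xi)-\mu_l\|^2\le\kappa_d(L)+\lambda,$$
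$$\max\{\|\delta(Z)-Z\|^2,\ \|\nabla\delta(Z)\|\}\le\|Z-\mu_l\|^2+C,$$
*where $C$ depends only on $d$, $L$ and $\lambda$.*

**Proof:** (a) By the identity of Brown (1971), $d-\mathrm{mmse}(\mu)$ is the trace of the Fisher information of $\mu+\xi$. By the inequality of Stam (1959), this trace is at least $d\exp(-2\Delta/d)$, where $\Delta$ is the entropy of $\mu+\xi$ minus that of $\xi$. The difference $\Delta$ is the mutual information of $\mu$ and $\mu+\xi$, so $\Delta\le\log L$.

For the limit, approximate the prior $N(0,tI)$ weakly by finitely supported priors. The marginal densities and posterior variances converge pointwise. Fatou's lemma gives $\lim_L\kappa_d(L)\ge dt/(1+t)$ for every $t$.

(b) Let $\rho_l(w)$ be the risk at $\mu_l$ of the Bayes rule for $w$. It is continuous on the open simplex. The function $\mathrm{mmse}(w)$ is a minimum of functions linear in $w$, so it is concave with gradient $(\rho_l(w))_l$. At the maximum of (3), the quantity $\rho_l+\lambda/(Lw_l)$ therefore does not depend on $l$. Averaging with weights $w_l$ shows that it equals $\mathrm{mmse}(w)+\lambda$. This gives the risk bound, and also $w_l\ge\lambda/\{L(d+\lambda)\}$.

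Let $\tilde w$ be the posterior given $Z$. Then
$$\sum_k\tilde w_k\|Z-\mu_k\|^2+2\sum_k\tilde w_k\log\frac{\tilde w_k}{w_k}=-2\log\sum_kw_ke^{-\|Z-\mu_k\|^2/2}\le\|Z-\mu_l\|^2-2\log w_l .$$
The second sum is nonnegative. The first sum bounds $\|\delta(Z)-Z\|^2$. It also bounds the norm of the posterior covariance, which equals $\nabla\delta(Z)$. □

### Theorem 1

We first treat a problem in which a linear transform $z$ of the latent variables is observed. Fix $(\beta_0,\sigma_0)$ in the interior of $J$, and let $R_0=\beta_0/(\beta_0^2+\sigma_0^2)^{1/2}$.

For $\vartheta=(t,\mu,a)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{m-1}$, define $(z,y)$ as follows. Take independent $z_1\sim N(0,1)$, $\epsilon_0\sim N(0,\sigma_0^2)$ and $\zeta\sim N(0,I_{m-1})$. Put
$$y=(\beta_0+\sigma_0t/\sqrt n)\,z_1+\epsilon_0 .$$
Let $R_t$ be the correlation of $y$ and $z_1$, let $y_1=y/\mathrm{sd}(y)$, and let $y_2=(z_1-R_ty_1)/(1-R_t^2)^{1/2}$. Put
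$$z_2=\zeta+n^{-1/2}\{(R_t/R_0)\,\mu\,y_1+a\,y_2\}.$$

Then $\Sigma=\mathrm{Cov}(z)\to I$, and
$$\mathrm{Cov}(z,y)\ \text{is a multiple of}\ \big(1,\ \mu'/(R_0\sqrt n)\big)'. \tag{5}$$
Also $\sqrt n\,\mathrm{Cov}(z_2,z_1)\to R_0\mu+(1-R_0^2)^{1/2}a$. Hence the regression coefficients $\gamma=\Sigma^{-1}\mathrm{Cov}(z,y)$ satisfy
$$\sqrt n(\gamma-\beta_0\iota)\to\sigma_0\big(t,\ (1-R_0^2)^{1/2}\mu'-R_0a'\big)'. \tag{6}$$

**Lemma 3** *Give $t$, $\mu$ and $a$ independent, finitely supported priors that do not depend on $n$. Every randomized rule based on $n$ copies of $(z,y)$ and on $z_{\rm new}$ has Bayes risk satisfying*
$$\liminf\frac n{\sigma_0^2}\mathrm E(\hat y-\gamma'z_{\rm new})^2\ge\mathrm{mmse}(t)+R_0^2\,\mathrm{mmse}(a)+(1-R_0^2)\,\mathrm{mmse}(\mu).$$
*The same holds for a rule that coincides with such a rule on a training event whose probability tends to one.*

**Proof:** Choose $c_n\to1$ such that $\Sigma\ge c_nI$ on the support of the prior. The density of $z_{\rm new}$ is then at least $1-o(1)$ times that of $N(0,c_nI)$.

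Given the training data, average $\hat y$ over any remaining randomization, and project it on the linear functions of $z_{\rm new}$ in $L^2(N(0,c_nI))$. This yields an estimate $\hat\gamma$ such that the conditional risk is at least $(1-o(1))\|\hat\gamma-\gamma\|^2$. Next project $\sqrt n(\hat\gamma-\beta_0\iota)$ on a fixed ball that contains all values of $\sqrt n(\gamma-\beta_0\iota)$. This does not increase $n\|\hat\gamma-\gamma\|^2$ and makes it bounded. Events of vanishing probability can therefore be ignored.

Let $\Lambda_\vartheta$ be the likelihood ratio of the training data against $\vartheta=0$, and let $\Pi$ be the prior. The smallest Bayes risk for the loss $n\|\hat\gamma-\gamma\|^2$ is
$$\mathrm E_0\min_c\sum_\vartheta\Pi(\vartheta)\,\Lambda_\vartheta\,\|c-\sqrt n(\gamma_\vartheta-\beta_0\iota)\|^2 .$$

The model is a smooth normal family in $\vartheta/\sqrt n$. Its scores at zero are $z_1\epsilon_0/\sigma_0$, $z_2y_1$ and $z_2y_2$, which are orthonormal. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the $\Lambda_\vartheta$ converge jointly in distribution to the likelihood ratios of one observation from $N(\vartheta,I)$.

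The minimum above is a nonnegative continuous function of the likelihood ratios and the targets. The lower limit of its expectation is thus at least the Bayes risk for estimating the limit in (6) from that observation. The posterior factorizes over $t$, $\mu$ and $a$, which gives the bound. □

To embed this problem in model (1), take an $m\times p$ matrix $B$ and put
$$x=B'z+e,\qquad e\sim N(0,KI). \tag{7}$$
This is model (1) with $f=\Sigma^{-1/2}z$, $A=\Sigma^{1/2}B$ and $\beta=\Sigma^{1/2}\gamma$. We have $\beta'f=\gamma'z$, $A'\beta=B'\mathrm{Cov}(z,y)$ and $(\|\beta\|,\sigma)\to(\beta_0,\sigma_0)$. If $B$ does not depend on $\vartheta$, a rule based on $x$ is a randomized rule based on $z$.

**Lemma 4** *Let $L\le\max(m,1/\pi)$ and $\eta>\eta_L$. Let $\mu_1,\dots,\mu_L\in\mathbb R^{m-1}$ be given, affinely independent if $L\le m$. There are matrices $B$, not depending on $\vartheta$, with the following property. For each fixed $\vartheta$ with $\mu\in\{\mu_1,\dots,\mu_L\}$, the model (7) lies in $\mathcal P$ for large $n$ and $p$.*

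**Proof:** We first construct a random set $\mathcal S\subset\{1,\dots,L\}$ such that, for all $l\ne l'$,
$$P(l\in\mathcal S)>\pi,\qquad P(l,l'\in\mathcal S)<\eta,\qquad P(\mathcal S=\emptyset)>0 .$$
For $L=1$ this is immediate. For $2\le L\le m$, apply Lemma 1 with a fraction slightly above $\pi$, and mix in the empty set with small probability. For $m<L\le1/\pi$, take $0<c<\min(\eta,\pi)$. Give probability $c$ to the full set, $\pi-3c/4$ to each singleton, and the remainder, which is at least $c/2$, to the empty set.

For nonempty $\mathcal S$, let $V_{\mathcal S}$ be the space of $v\in\mathbb R^{m-1}$ for which $v'\mu_l$ is the same for all $l\in\mathcal S$. As an exception, when $L>m$ put $V_{\mathcal S}=\{0\}$ for the full set.

Given $\mathcal S\neq\emptyset$, let $\alpha^0=(0,v')'$ with $v$ uniform on the unit ball of $V_{\mathcal S}$. Given $\mathcal S=\emptyset$, let $\alpha^0$ be uniform on a solid centred ellipsoid, chosen so that $\mathrm E\,\alpha^0\alpha^{0\prime}=I$. This is possible because $I-\mathrm E[\alpha^0\alpha^{0\prime};\mathcal S\ne\emptyset]$ is positive definite.

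The law of $\alpha^0$ gives every subspace of codimension two a mass below $\eta$. Indeed, such a subspace is orthogonal to some $(0,u')'$ with $u\ne0$. Up to a null event, $(0,u')\alpha^0=0$ requires $\mathcal S\ne\emptyset$ and $u\perp V_{\mathcal S}$. If $L>m$, this forces $\mathcal S$ to be the full set. If $L\le m$, it forces $u=\sum_{l\in\mathcal S}c_l\mu_l$ with $\sum c_l=0$. By affine independence $u$ determines the $c_l$, and at least two of them are nonzero. So $\mathcal S$ must contain a fixed pair.

Fix a sequence $(\mathcal S_j,\alpha_j^0)$ in the support of this law whose empirical distributions converge to it. If $\mathcal S_j$ is empty, let the column $B_j$ be $\alpha_j^0$. Otherwise write $\alpha_j^0=(0,v_j')'$ and put
$$B_j=\big(-v_j'\mu_l/(R_0\sqrt n),\ v_j'\big)',\qquad l\in\mathcal S_j,$$
which does not depend on the choice of $l$. By (5), predictor $j$ is null whenever $\mu=\mu_l$ and $l\in\mathcal S_j$. This gives Assumption 3. Moreover $\max_j\|\Sigma^{1/2}B_j-\alpha_j^0\|\to0$, so $G\to I$ and Assumption 2 holds.

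Suppose Assumption 4 failed along a subsequence. By compactness we may assume that the offending two-dimensional subspaces converge. Since $r_p\to0$, weak convergence shows that, for every $c>0$, the projection of $\alpha^0$ on the limit has length at most $c$ with probability at least $\eta$. Letting $c\to0$ contradicts the bound on subspaces of codimension two. □

**Proof of Theorem 1:** By Lemma 2(a), choose priors with $\mathrm{mmse}(t)$ close to $1$ and $\mathrm{mmse}(a)$ close to $m-1$. Choose an $L$-point prior with $\mathrm{mmse}(\mu)$ close to $\kappa_{m-1}(L)$. If $L\le m$, perturb its points to make them affinely independent. By the Fatou argument of Lemma 2(a), this costs arbitrarily little.

Now apply Lemma 3 to the models of Lemma 4, and note that $R\to R_0$ and $\sigma\to\sigma_0$. For $L=1$ the null set does not depend on $\vartheta$, so revealing it changes nothing. □

### Theorem 2

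**Proof:** Choose finitely supported priors for which the bound of Lemma 3 is close to $1+R_0^2(m-1)+(1-R_0^2)(m-1)=m$. There is now no restriction on the number of values of $\mu$.

(a) For each value of $\mu$ separately, use the construction of Lemma 4 with $L=1$ and $P(\mathcal S\ne\emptyset)\in(\pi,\pi')$. The same sequence $(\mathcal S_j,\alpha_j^0)$ serves for all $\mu$. The resulting models lie in $\mathcal P$. The predictors with $\mathcal S_j\neq\emptyset$ are null, and the remaining columns $B_j$ do not depend on $\vartheta$.

For some $c>0$, more than $(1-\pi')p$ of the remaining predictors have absolute correlation at least $c$ with $y$. Since $\log p=o(n)$, the sample correlations are uniformly consistent. With probability tending to one, the rule therefore coincides with the rule that screens only among the predictors with $\mathcal S_j=\emptyset$. Lemma 3 applies to that rule.

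(b) Take $B$ from Lemma 4 with $L=1$ and $\mu_1=0$, and use it in (7) for every $\vartheta$. Lemma 3 applies, but $A=\Sigma^{1/2}B$ may violate Assumption 3.

Put $G_0=BB'/p$. Both $G$ and $G_0$ tend to $I$, and $\beta\to\beta_0\iota$. So there are rotations $O\to I$ for which $O'G^{1/2}\beta$ is a multiple of $G_0^{1/2}\iota$. Let $\tilde A=G^{1/2}OG_0^{-1/2}B$. Then $\tilde A'\beta$ is a multiple of $B'\iota$, and the columns of $\tilde A$ are uniformly close to the $\alpha_j^0$. As in Lemma 4, the model with loadings $\tilde A$ lies in $\mathcal P$.

Since $\tilde A\tilde A'=AA'$, the two loading matrices differ by a $p\times p$ orthogonal matrix. As $\Psi=KI$, an invariant rule has the same risk under both.

(c) Let $\alpha^0$ be zero with a probability strictly between $\pi$ and $\eta$. Otherwise let it be uniform on a ball, scaled so that $\mathrm E\,\alpha^0\alpha^{0\prime}=I$. With $B_j=\alpha_j^0$, the argument of Lemma 4 places (7) in $\mathcal P$ for every fixed $\vartheta$. Apply Lemma 3. □

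### Theorem 3

Throughout this part we condition on $F$ and take $p$ large. Call an event *negligible* if its probability is $O(p^{-k})$ for every $k$, uniformly in the sense of the theorem. Put
$$\tau=\frac{\mathrm{trace}\,\Psi}{np},\qquad \bar S=\frac{FGF'}n+\tau I,\qquad M=\frac{\hat U'F}{\sqrt n},\qquad D^2=\|S-\bar S\|_F^2+\frac{\|EA'\|_F^2}{np^2}.$$
Let $P$ and $\hat P$ be the projections on the column spaces of $F$ and $\hat U$.

**Lemma 5** *For every $k$, $\mathrm E\,D^k=O(p^{-k/2})$. On the event $D\le p^{-1/4}$, whose complement is negligible, the following hold.*

*(a) There is an orthogonal matrix $O$ with $\hat P=OPO'$ and $\|O-I\|\le CD$.*

*(b) The singular values of $M$ lie in $[1/C,C]$.*

*(c) $\|WA'-(M')^{-1}\|\le CD$ and $\|W\|^2\le C/p$.*

**Proof:** We have $np(S-\bar S)=FAE'+EA'F'+EE'-(\mathrm{trace}\,\Psi)I$. Further, $\|F\|^2\le\Gamma n$, and
$$\mathrm E\|EA'\|_F^2\le nmKHp,\qquad \mathrm E\|EE'-(\mathrm{trace}\,\Psi)I\|_F^2=n(n+1)\,\mathrm{trace}(\Psi^2).$$
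Hence $\mathrm E\,D^2\le C/p$. The higher moments follow by Gaussian hypercontractivity, because $D^2$ is a polynomial of degree four in normal variables.

The $m$-th eigenvalue gap of $\bar S$ is at least $1/(\Gamma H)$. The $\sin\theta$ theorem gives $\|\hat P-P\|\le CD$, and the direct rotation between the two subspaces gives (a) (Davis and Kahan, 1970). Statement (b) follows from $M'M=F'\hat PF/n$.

By Weyl's inequality $|\hat\tau-\tau|\le D$. Since $\hat A\hat A'/p=\hat U'S\hat U$, we obtain
$$\|\hat A\hat A'/p-\hat\tau I-MGM'\|\le2D,\qquad\|\hat AA'/p-MG\|\le D .$$
These give the first part of (c). The second part follows from $\|\hat A\|^2\le Cp$. □

Let $g(t)=\int_{-1}^1(1-|s|)\cos(st)\,ds=\sin^2(t/2)/(t/2)^2$. Then $g(0)=1$ and $0\le g(t)\le\min(1,4/t^2)$. Put
$$Q(b)=\frac1p\sum_jg(T\sqrt n\,b'M\alpha_j).$$

**Lemma 6** *Outside a negligible event, $\sup_{\|b\|=1}|\hat Q(b)-Q(b)|\le3p^{-1/40}$.*

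**Proof:** The partial derivatives of $h$ are bounded by $Te^{2KT^2}=Tp^{1/10}$. So $h$ is Lipschitz with constant $p^{1/8}$.

Let $\xi$ and $\xi^*$ be independent $N(0,\psi)$ variables, with $\psi\le K$. For $|s|\le1$ we have $\mathrm E\cos\{sT(a+\xi)\}=\cos(sTa)\,e^{-s^2T^2\psi/2}$. By exponential tilting,
$$0\le1-e^{-s^2T^2\psi/2}\,\mathrm E\cosh\{sT\min(|\xi^*|,2KT)\}\le P(|\xi^*+sT\psi|>2KT)\le2e^{-KT^2/2}.$$
Thus, for every real $a$,
$$|\mathrm E\,h(a+\xi,\xi^*)-g(Ta)|\le2p^{-1/40}. \tag{8}$$

Let $u$ be uniform on the unit vectors orthogonal to the columns of $F$, independently of $E$. On the event of Lemma 5 we may realize $\hat u$ as $Ou$, since this has the required conditional distribution. For $a\in\mathbb R^m$ with $\|a\|\le\sqrt{\Gamma n}$, and for unit vectors $v$ in the column space of $F$, define
$$\Phi(a,v)=\frac1p\sum_jh(a'\alpha_j+v'E_j,\ u'E_j).$$

Given $u$, the variables $v'E_j$ and $u'E_j$ are independent $N(0,\Psi_{jj})$, so (8) applies to each term. Write $E=\Xi\Psi^{1/2}$ with $\Xi$ standard normal. As a function of $\Xi$, $\Phi(a,v)$ is Lipschitz with constant $\sqrt K\,p^{-3/8}$. By Gaussian concentration it deviates from its mean by more than $p^{-1/8}$ with probability at most $2\exp\{-\sqrt p/(2K)\}$.

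Because $n\le p$, the event $\|E\|>3\sqrt{Kp}$ is negligible. Outside it, both $\Phi$ and $p^{-1}\sum_jg(Ta'\alpha_j)$ are Lipschitz in $(a,v)$ with constant $Cp^{1/8}$. A $1/p$-net for $(a,v)$ has $p^{O(m)}$ points. A union bound gives, outside a negligible event,
$$\sup_{a,v}\Big|\Phi(a,v)-\frac1p\sum_jg(Ta'\alpha_j)\Big|\le2p^{-1/40}+2p^{-1/8}. \tag{9}$$

Now take $a=\sqrt n\,M'b$ and $v=O'\hat Ub$. The arguments of $h$ in $\hat Q(b)$ are $a'\alpha_j+(Ov)'E_j$ and $\hat u'F\alpha_j+(Ou)'E_j$. By the Cauchy–Schwarz inequality,
$$|\hat Q(b)-\Phi(a,v)|\le Cp^{1/8}(D+\|F'\hat u\|). \tag{10}$$
Given $X$, the vector $\hat u$ is uniform on the unit sphere of a space of dimension $n-m$. The conditional $L^k$ norm of $\|F'\hat u\|$ is therefore at most $C_k\|(I-\hat P)F\|/\sqrt{n-m}$. This is $O(D)$, by Lemma 5(a) and $n/(n-m)\le m+1$. So $\|F'\hat u\|\le p^{-1/4}$ outside a negligible event. Combining (9) and (10) proves the lemma. □

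**Proof of Theorem 3:** Work on the events of Lemmas 5 and 6, with $3p^{-1/40}\le\nu$. Let $b^*$ be the unit vector along $(M')^{-1}\beta$. Then $b^{*\prime}M\alpha_j=0$ for every null predictor. Hence $Q(b^*)\ge\pi$ and $b^*\in\mathcal B$.

Every $b\in\mathcal B$ has $Q(b)\ge\pi-2\nu$. Since $g(t)\le4/t^2$, the set
$$I_b=\{j:\ |b'M\alpha_j|\le2/(T\sqrt{n\nu})\}$$
has at least $(\pi-3\nu)p$ elements. By Lemma 1, any $L+1$ members of $\mathcal B$ include two, $b$ and $\tilde b$, with $|I_b\cap I_{\tilde b}|>\eta p$.

Suppose these two are not parallel. By Assumption 4, some $j\in I_b\cap I_{\tilde b}$ has a loading whose projection on the span of $M'b$ and $M'\tilde b$ is longer than $r_p$. The matrix with these two columns has smallest singular value at least $\sin\angle(b,\tilde b)/C$. Therefore
$$\sin\angle(b,\tilde b)\le C/(r_pT\sqrt n).$$

If $b^*$ were further than this bound from every $b_l$, the greedy construction would make $b_1,\dots,b_L,b^*$ pairwise further apart than the bound, which is impossible. By Lemma 5(c), the direction of $WA'\beta$ is within $CD$ of $b^*$. Thus, outside a negligible event,
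$$\omega\le C\{n^{-1/2}(\log p)^{-1/4}+D\}. \tag{11}$$
Since $\omega\le1$, the theorem follows. □

### Theorem 4

**Proof:** Call the first block *good* if its matrix $F'F/n_1$ has eigenvalues in $[1/2,2]$ and the events of Lemmas 5 and 6 hold. Call the second or third block good if its sample second moments of $(z,y)$ are within $n^{-1/3}$ of their expectations given the earlier blocks.

All blocks are good except with probability $O(n^{-k})$ for every $k$. Because $|\hat y|\le n$, the exceptional event contributes $o(1/n)$ to the risk. Truncation itself adds at most $4\mathrm E[(\beta'f)^2;|\beta'f|>n]=o(1/n)$. It therefore suffices to study the untruncated rule on good blocks.

Condition on good first and second blocks, and use the transformed coordinates. The remaining pairs $(z,y)$ are independent and normal. Let $\Sigma=\mathrm{Cov}(z)$ and $\mathrm E[y\mid z]=\gamma'z$. By Lemma 5, the linear function $\beta'(WA')^{-1}Wx$ of $z$ differs from $\beta'f$ by a variable with variance $O(1/p)$. Hence $\mathrm E(\beta'f-\gamma'z)^2=O(1/p)$. For any coefficients $\tilde\gamma$ it follows that
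$$\mathrm E(\tilde\gamma'z-\beta'f)^2=(\tilde\gamma-\gamma)'\Sigma(\tilde\gamma-\gamma)+O(1/p). \tag{12}$$

Since the second block is good, its transformation has bounded condition number, and $\check R-R$ and $\check\sigma_y-\sigma_y$ tend to zero. Moreover, the covariance matrix of $(z,y)$ is within $o(1)$ of that of the reference law
$$z\sim N(0,I),\qquad y=\|\beta\|z_1+\epsilon. \tag{13}$$
These statements are uniform over $\mathcal P$ and over good blocks.

Let $\theta^*=\mathrm{Cov}(z_2,y)/\mathrm{Cov}(z_1,y)$, which is $o(1)$. By (11), $\omega=o(1)$ as well. So there is an index $l$, determined by the first two blocks and the model, with $\|\theta_l-\theta^*\|\le C\omega$. Theorem 3, applied to the first block, gives
$$n\,\mathrm E[\omega^2;\ \text{first block good}]=O\{(\log n)^{1/4}(\log p)^{-1/2}+n/p\}\to0 . \tag{14}$$

Let $\tilde\gamma$ be the coefficient vector of (4). Put $\xi_n=Z-\mu_l$ and $\varphi_n(\xi)=\delta(\mu_l+\xi)-\mu_l$. Then $\tilde\gamma_1=\hat\gamma_1$, and
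$$\sqrt n(\tilde\gamma_2-\gamma_2)=\sqrt n(\hat\gamma_2-\gamma_2)+(1-\check R^2)\check\sigma_y\{\varphi_n(\xi_n)-\xi_n\}. \tag{15}$$

On a good third block, $\hat\gamma$ and $\hat\theta$ are uniformly Lipschitz functions of the sample moments. So $\sqrt n(\hat\gamma-\gamma)$ and $\sqrt n(\hat\theta-\theta^*)$ have bounded fourth moments on that event. Let $V$ be the conditional expectation of $n(\tilde\gamma-\gamma)'\Sigma(\tilde\gamma-\gamma)$ over that event. Lemma 2(b) and (15) give
$$V\le C(1+n\omega^2). \tag{16}$$

By (12), (14) and (16), it remains to show that $\limsup(V/\sigma^2-q_L)\le\lambda$ along every sequence of models and good first two blocks for which $\sqrt n\,\omega\to0$.

Pass to a subsequence on which $(\|\beta\|,\sigma)$ converges. By Lemma 2(b) and the Arzelà–Ascoli theorem, we may also assume that $\varphi_n\to\varphi$ locally uniformly. Fatou's lemma gives $\mathrm E\|\varphi(\xi)\|^2\le\kappa_{m-1}(L)+\lambda$ for $\xi\sim N(0,I_{m-1})$.

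The third block has size $n(1-o(1))$. By the central limit theorem and the delta method,
$$\big(\sqrt n(\hat\gamma_1-\gamma_1),\ \sqrt n(\hat\gamma_2-\gamma_2),\ \xi_n\big)$$
converges to a centred normal vector. Its covariance is that of $(z_1\epsilon,\ z_2\epsilon,\ z_2y/\sigma_y)$ under (13). The last two components have cross-covariance $(\sigma^2/\sigma_y)I=(1-R^2)\sigma_yI$. The limit can therefore be written as
$$\big(\sigma\zeta_1,\ \ \sigma R\,\zeta_2+(1-R^2)\sigma_y\,\xi,\ \ \xi\big),$$
with $\zeta_1$, $\zeta_2$ and $\xi$ independent and standard normal.

By (15), $\sqrt n(\tilde\gamma-\gamma)$ converges in distribution to $(\sigma\zeta_1,\ \sigma R\zeta_2+(1-R^2)\sigma_y\varphi(\xi))$. Its fourth moments on good third blocks are bounded by Lemma 2(b), so the second moments converge. Since $\Sigma\to I$ and $(1-R^2)\sigma_y^2=\sigma^2$,
$$\lim V/\sigma^2=1+(m-1)R^2+(1-R^2)\,\mathrm E\|\varphi(\xi)\|^2\le q_L+\lambda .$$
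This proves the first statement. The second follows from Theorem 1, because $\lambda$ is arbitrary and $q_L\ge1$. □
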